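# Calibrating Refinement Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Refinement type checkers are used as proof assistants, although their solvers see only quantifier-free formulas. We determine what they can prove for a terminating core calculus, modeled on $\lambda_{RF}$, with impredicative polymorphism, positive data propositions, and predicates over natural numbers. Three design choices give eight systems. On statements about numbers and finite derivations, each has exactly the strength of one of five classical theories, ranging from Peano arithmetic to full second-order arithmetic. Higher kinds lift the strongest system to exactly higher-order arithmetic. If predicates may also mention programs, compared up to $\beta$-conversion, then all eight systems have exactly the strength of second-order arithmetic on these statements. Consequently none of the eight can mechanize the termination of System F, while the higher-kinded systems can.

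## 1 Introduction

A refinement type can be read as a theorem. The type $x{:}\mathsf{Nat}\to\mathsf{Nat}\{\nu: x<\nu\}$ says that every number has a larger one, and a terminating program of this type proves it. Borkowski, Vazou, and Jhala [2022] showed that this reading scales to real metatheory. They introduced $\lambda_{RF}$, a calculus with semantic subtyping and refined type variables, and proved its type safety in LiquidHaskell. They represented derivations by *data propositions*: datatypes whose values are tagged with the proposition they establish.

Their development also met a limit. The denotations of types could not be written as a data proposition, because their definition has a negative occurrence. This raises a question that no case study can settle: *which theorems can be proved with refinement types at all?*

One might expect few. The solver is quantifier-free, and a type variable cannot be applied to a value, so there is no evident way to quantify over arbitrary properties. One might also expect many, since the language contains System F. Later work has added features and proved them consistent [Ferrarini et al. 2026, 2027], but we know of no matching upper and lower bounds.

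We give such bounds for a core calculus with structural recursion, in which first-order data are coded as numbers. The bounds are exact for *plain statements*, whose hypotheses and conclusion are refined numbers or finite derivations. We make four contributions.

**1. Classification.** We isolate three choices in the design of data propositions. With first-order predicates, we find the exact strength of all eight combinations, and of the higher-kinded extensions of the strongest (Table 1, § 5). At the top, every plain theorem of higher-order arithmetic has a proof that needs only a quantifier-free solver and no value-indexed type variables (§ 7).

**2. Conservation.** With first-order predicates, the polymorphism of $\lambda_{RF}$ adds no strength by itself. Impredicative instantiation, refined type variables with comparisons, and finitely branching data propositions together stay within Peano arithmetic (§ 6).

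**3. Reflection.** When predicates may mention programs up to $\beta$-conversion, all eight systems have exactly the strength of second-order arithmetic. The sets that the lower bound needs are built from subtyping, polymorphism and reflection, with no data propositions (§ 8).

**4. Mechanization.** Refined type variables, once allowed to expose their tags, prove the termination of System T from non-recursive declarations alone. The termination of System F cannot be proved in any of our systems without higher kinds, whatever declarations are used (§ 9).

## 2 Overview

**Indices.** Every value $x$ of base type has a numeric *index* $\mathsf{prop}\,x$. A number is its own index, and the index of a piece of evidence codes the proposition it proves. We write $b\langle a\rangle$ for the values of $b$ with index $a$. The type `HasTy γ e t` of Borkowski et al. has this form.

**Three Switches.** Each of the following may be allowed or forbidden.

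- **Gen:** predicates may use $\mathsf{prop}\,x$ as a number when the type of $x$ is a base type variable. Otherwise such values can only be compared with each other, as in the type of `max`.
- **Inf:** a constructor may have recursive premises under a function type, as in a co-finitely quantified rule.
- **Poly:** a constructor may have polymorphic fields.

Programs are impredicatively polymorphic under every setting.

| Gen | Inf | Poly | First-order predicates | With reflection |
|---|---|---|---|---|
| off | off | either | $\mathrm{ACA}_0$ (conservative over PA) | $\mathrm Z_2$ |
| on | off | off | $\mathrm{ACA}$ | $\mathrm Z_2$ |
| off | on | either | $\Pi^1_1\text{-CA}_0$ | $\mathrm Z_2$ |
| on | on | off | $\Pi^1_1\text{-CA}+\mathrm{BI}$ | $\mathrm Z_2$ |
| on | either | on | $\mathrm Z_2$ | $\mathrm Z_2$ |

*Table 1. Exact strength on plain statements. With kinds of order $n$, both entries in the last row become $\mathrm Z_{n+1}$.*

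**Proof Landscape.** For the upper bounds we read each type as a formula describing the indices of its values, and check that the theory has the sets that instantiation requires. For the lower bounds we translate formulas to types and program the theory's set existence axioms.

### 2.1 Why Is Polymorphism Alone Weak?

Without Gen, a type can observe a type variable only through comparisons between its values. A set of indices is determined up to order isomorphism by its size. A quantifier over types is therefore just a quantifier over numbers.

### 2.2 Where Do Sets Come From?

With Gen, one type variable $\alpha$ yields the whole family $\alpha\langle0\rangle,\alpha\langle1\rangle,\dots$. Every family $M$ arises this way. Declare a datatype with the single constructor
$$n{:}\mathsf{Nat}\to M(n)\to\mathsf{Box}\langle n\rangle .$$
The type $\mathsf{Box}$ has base kind however complicated $M$ is, so it may instantiate $\alpha$. This is a comprehension axiom, and the restrictions on constructors decide which formulas it covers.

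## 3 Language

### 3.1 Syntax

```
Kinds        k ::= ⋆ | κ                κ ::= B | k → κ
Indices      a ::= prop x | f(a,…,a)
Predicates p,q ::= true | a = a | a ≤ a | ¬p | p ∧ q
Heads        b ::= Nat | α | D | b u    Arguments  u ::= t | b
Types      s,t ::= b{ν : p} | x:s → t | ∀α:k. t
Operands     w ::= x | a
Terms        e ::= w | c | λx.e | e w | Λα:k.e | e[u]
                 | let x = e in e | if p then e else e
```

The symbols $f$ name the primitive recursive functions, including $0$, successor, $+$ and truncated subtraction $\dot-$. The kinds $\star$ and $B$ have *order* 1. The order of $k_1\to\dots\to k_m\to B$ is one more than the largest order of the $k_i$.

We write $x$ for $\mathsf{prop}\,x$ when $x$ is a number, and use the abbreviations
$$b=b\{\nu:\mathsf{true}\},\qquad b\langle a\rangle=b\{\nu:\mathsf{prop}\,\nu=a\},\qquad \{p\}=\mathsf{Nat}\{\nu:p\}\ \ (\nu\text{ not in }p).$$
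Application to a general term abbreviates a `let`. A *family* $M$ is a type with a distinguished variable $n{:}\mathsf{Nat}$, and $M(a)$ is its instance at $a$.

**Substitution.** The index of an operand $w$ is $\mathsf{prop}\,y$ if $w=y$, and $a$ if $w=a$. The type $t[w/x]$ has this index in place of $\mathsf{prop}\,x$. Type substitution strengthens refinements as in $\lambda_{RF}$:
$$\alpha\{\nu:p\}\,[\,b\{\nu:q\}/\alpha\,]=b\{\nu:q\wedge p\},\qquad \alpha\{\nu:\mathsf{true}\}[t/\alpha]=t .$$
Conjuncts $\mathsf{true}$ are dropped. A variable of higher kind is replaced by a head.

**Relation to $\lambda_{RF}$.** We restrict predicates to the first-order form sent to solvers, and use operands in place of existential types. Section 8 lifts both restrictions for the strongest bounds. We add recursion and data propositions, which Borkowski et al. use in their proofs but do not include in $\lambda_{RF}$.

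### 3.2 Data Propositions

A *declaration* gives a name $D$, type parameters $\vec\alpha$, and constructors $C_1,\dots,C_l$. Each $C_j$ has a *rule*
$$r_j=x_1{:}s_1\to\dots\to x_m{:}s_m\to\Box\langle a\rangle .$$
The $s_i$ are the *fields*. A *hole* $\Box\langle a\rangle$ marks a recursive occurrence with index $a$. Rules are closed apart from $\vec\alpha$ and may use earlier declarations. Holes never occur in an argument $u$. Within a field they occur only *positively*, that is, to the left of an even number of arrows. We write $s[M]$ for $s$ with each $\Box\langle a\rangle$ replaced by $M(a)$.

**Plain Statements.** A declaration is *plain* if it has no parameters and each field is a hole or a plain base type. A *plain base type* is $\mathsf{Nat}\{\nu:p\}$, or $D\{\nu:p\}$ with $D$ plain. A *plain statement* is a closed type
$$x_1{:}s_1\to\dots\to x_m{:}s_m\to s$$
in which $s$ and the $s_i$ are plain base types.

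Progress and preservation for finitary typing rules are plain statements, since a further declaration can express a disjunctive or existential conclusion. Only the statement must be plain. Its proof may use every feature of the system.

## 4 Static Semantics

### 4.1 Well-formedness

Heads are kinded in the usual way, with $\mathsf{Nat}:B$ and $D:\vec k\to B$. The type $b\{\nu:p\}$ has kind $B$ if $b$ does and $p$ mentions only $\nu$ and variables whose types have kind $B$. A variable of kind $\star$ can be refined only by $\mathsf{true}$. Function types, polymorphic types and holes have kind $\star$, as does every type of kind $B$. In particular, a variable whose type contains a hole is never mentioned in a predicate.

A *system* consists of a setting of the switches and an order $n$, which bounds the order of the kinds of all type variables and parameters. If $n>1$ we require Gen and Poly to be on. The switches impose these restrictions.

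- **Gen off.** If the type of $x$ has a variable $\alpha$ as its head, then $\mathsf{prop}\,x$ occurs only in comparisons $\mathsf{prop}\,x=\mathsf{prop}\,y$ and $\mathsf{prop}\,x\le\mathsf{prop}\,y$ between two such variables with the same head. This includes the case of $\nu$.
- **Inf off.** A field that contains a hole is itself a hole.
- **Poly off.** Fields contain no $\forall$, even inside arguments.

All types and environments in a derivation must be well formed.

### 4.2 Typing

Let $\mathsf{self}(t,x)$ add the conjunct $\mathsf{prop}\,\nu=\mathsf{prop}\,x$ when $t$ has kind $B$, and be $t$ otherwise.

```
T-Var   x:t ∈ Γ                        ⟹  Γ ⊢ x : self(t,x)
T-Num                                      Γ ⊢ a : Nat⟨a⟩
T-Abs   Γ,x:s ⊢ e : t                  ⟹  Γ ⊢ λx.e : x:s → t
T-App   Γ ⊢ e : x:s → t,  Γ ⊢ w : s    ⟹  Γ ⊢ e w : t[w/x]
T-TAbs  Γ,α:k ⊢ e : t                  ⟹  Γ ⊢ Λα:k.e : ∀α:k.t
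T-TApp  Γ ⊢ e : ∀α:k.t,  u has kind k  ⟹  Γ ⊢ e[u] : t[u/α]
T-Let   Γ ⊢ e : s,  Γ,x:s ⊢ e' : t,  x not in t
                                       ⟹  Γ ⊢ let x = e in e' : t
T-If    Γ,_:{p} ⊢ e : t,  Γ,_:{¬p} ⊢ e' : t
                                       ⟹  Γ ⊢ if p then e else e' : t
T-Sub   Γ ⊢ e : s,  Γ ⊢ s ≼ t          ⟹  Γ ⊢ e : t
```

**Typing Primitives.** The constants have the following types.

$$
\begin{aligned}
\mathsf{def}_p&:\ \vec x{:}\mathsf{Nat}\to\{p\}\qquad\text{for each defining equation }p(\vec x)\text{ of a symbol }f\\
\mathsf{absurd}&:\ \forall\alpha{:}\star.\ \{\mathsf{false}\}\to\alpha\\
\mathsf{rec}_M&:\ M(0)\to(n{:}\mathsf{Nat}\to M(n)\to M(n{+}1))\to n{:}\mathsf{Nat}\to M(n)\\
C_j&:\ \forall\vec\alpha.\ r_j[D\vec\alpha\langle\cdot\rangle]\\
\mathsf{fold}_{D\vec u,M}&:\ r'_1[M]\to\dots\to r'_l[M]\to n{:}\mathsf{Nat}\to D\vec u\langle n\rangle\to M(n)
\end{aligned}
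$$

Here $r'_j=r_j[\vec u/\vec\alpha]$, and $M$ and $\vec u$ may mention variables in scope. A closed type is *provable* if some closed term has that type, possibly after further declarations.

### 4.3 Subtyping and Implication

```
S-Base  Γ,ν:b{ν:p} ⊨ q                 ⟹  Γ ⊢ b{ν:p} ≼ b{ν:q}
S-Func  Γ ⊢ s' ≼ s,  Γ,x:s' ⊢ t ≼ t'   ⟹  Γ ⊢ x:s → t ≼ x:s' → t'
S-Poly  Γ,α:k ⊢ t ≼ t'                 ⟹  Γ ⊢ ∀α:k.t ≼ ∀α:k.t'
```

The judgment $\Gamma\models q$ says that the predicates $p[x/\nu]$, for the bindings $x{:}b\{\nu:p\}$ in $\Gamma$, imply $q$. The *solver* that decides it treats each $\mathsf{prop}\,x$ as a number variable. It interprets $0$, successor, $+$, $\dot-$, $=$ and $\le$, and leaves all other symbols uninterpreted. By Ackermann's reduction and the completeness of Presburger arithmetic, every implication it accepts is provable in Peano arithmetic (PA).

## 5 Types as Formulas

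### 5.1 Theories

All theories have symbols and defining equations for the primitive recursive functions. We follow Simpson [2009].

- $\mathrm{ACA}_0$ and $\Pi^1_1\text{-CA}_0$ have induction for sets, and comprehension for arithmetical and $\Pi^1_1$ formulas respectively. $\mathrm{ACA}$ is $\mathrm{ACA}_0$ with induction for all formulas.
- $\Pi^1_1\text{-CA}+\mathrm{BI}$ adds to $\Pi^1_1\text{-CA}_0$ the scheme BI of induction along every well-founded relation, for all formulas.
- $\mathrm Z_{n+1}$ has numbers as sort 0 and, for $i<n$, sets of objects of sort $i$ as sort $i+1$. It has extensionality, full comprehension and full induction. Relations are coded by the usual pairing functions.
- $\mathrm{ID}_{<\omega}$ extends PA by predicate constants $P$. Each comes with a first-order formula $\Phi(H,n)$ that is positive in $H$ and uses only earlier constants. The axioms say that $P$ is closed under $\Phi$ and is contained in every formula closed under $\Phi$. Induction holds for all formulas.

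We use three published facts.

**(F1)** $\mathrm{ACA}_0$ and $\Pi^1_1\text{-CA}_0$ prove the same arithmetical sentences as PA and $\mathrm{ID}_{<\omega}$ respectively [Simpson 2009, § IX.1; Feferman 1970; Buchholz et al. 1981].

**(F2)** Over $\mathrm{ACA}_0$, $\Pi^1_1$ comprehension follows if, for every sequence of trees, the indices of the trees that have an infinite path form a set [Simpson 2009, VI.1.1].

**(F3)** $\mathrm{ACA}_0+\mathrm{BI}$ proves, for each formula, that if it is true then it holds in a countable coded $\omega$-model containing its parameters [Friedman 1975; Simpson 2009, VIII.5.4].

By (F3), BI gives $\forall H\,\theta(H)\to\theta(\psi)$ for arithmetical $\theta$ and arbitrary $\psi$. Indeed, if $\theta(\psi)$ fails then it fails in such a model, and the extension of $\psi$ in that model is a set refuting $\theta$.

### 5.2 Readings

The *reading* $[t](\nu)$ describes the indices of the values of $t$. We write $|t|$ for $\exists\nu\,[t](\nu)$. Each $\mathsf{prop}\,x$ is read as a number variable $x$. Each $\alpha$ of kind $B$ or $\star$ is read as a set variable $X_\alpha$. A variable of kind $\vec k\to B$ is read as a relation between objects of kinds $\vec k$ and numbers, so kinds of order $n$ fit in $\mathrm Z_{n+1}$.

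$$
\begin{aligned}
[\mathsf{Nat}](\nu)&=\top & [b\{\nu:p\}](\nu)&=[b](\nu)\wedge p\\
[\alpha]&=X_\alpha & [x{:}s\to t](\nu)&=\forall x\,([s](x)\to|t|)\\
[D]&=\Delta_D & [\forall\alpha{:}k.\,t](\nu)&=\forall X_\alpha\,|t|\\
[b\,u]&=[b]([u],\dots) & [\Box\langle a\rangle](\nu)&=(a\in H)
\end{aligned}
$$

Here $\vec X$ reads the parameters of $D$, and
$$\mathrm{Cl}_D(H,\vec X)=\bigwedge_j|r_j|,\qquad \Delta_D(\vec X,\nu)=\forall H\,(\mathrm{Cl}_D(H,\vec X)\to\nu\in H).$$
At order 1, passing $[u]$ as an argument means substituting a formula for a set variable. At higher orders we use the comprehension terms of $\mathrm Z_{n+1}$.

The readings of function types and polymorphic types do not depend on $\nu$. For a plain statement $t$, the formula $|t|$ is its ordinary mathematical meaning.

**Theorem 5.1 (Classification).** *Fix a system with first-order predicates, and let $T$ be its theory in Table 1. A plain statement $t$ is provable in the system if and only if $T\vdash|t|$.*

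We prove "only if" in § 6 and "if" in § 7.

## 6 Soundness

Let $[\Gamma]$ be the conjunction of the formulas $[t](x)$ for $x{:}t$ in $\Gamma$.

**Theorem 6.1 (Soundness).**

1. *If $\Gamma\vdash s\preceq t$, then $T\vdash[\Gamma]\to\forall\nu\,([s](\nu)\to[t](\nu))$.*
2. *If $\Gamma\vdash e:t$, then $T\vdash[\Gamma]\to|t|$. If $e$ is an operand with index $a$, then $T\vdash[\Gamma]\to[t](a)$.*

The switches matter only through the next lemma.

**Lemma 6.2 (Definability).** *For all well-formed $u$, $M$ and $D$, the theory $T$ proves:*

1. *$[u]$ defines a set, or a relation of the appropriate kind;*
2. *induction on $n$ for $|M(n)|$;*
3. *$\mathrm{Cl}_D(|M|,\vec X)\to\forall n\,(\Delta_D(\vec X,n)\to|M(n)|)$.*

*Proof of Theorem 6.1.* Induction on types gives three equivalences.

- $[t[w/x]]$ is $[t]$ with the index of $w$ in place of $x$.
- $[t[u/\alpha]]$ is $[t]$ with $[u]$ in place of $X_\alpha$. This holds because substitution conjoins refinements.
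- $|s[M]|$ is $|s|$ with $|M|$ in place of $H$. This holds because variables whose types contain holes are not mentioned.

Part (1) is an induction on subtyping. For S-Base, $[\Gamma]$ implies the solver's hypotheses, and PA proves the solver's implication. The other two rules follow by logic.

Part (2) is an induction on typing. In T-Var and T-Num the index satisfies the reading, and T-Sub preserves this by (1). No other rule types an operand. T-App instantiates the function's reading at the index of its operand. T-Abs and T-TAbs introduce universal quantifiers, T-Let eliminates an existential, and T-If is a case split. T-TApp instantiates $X_\alpha$ with the set from Lemma 6.2(1).

The readings of the types of $\mathsf{def}$ and $\mathsf{absurd}$ are immediate. Those of $\mathsf{rec}$ and $\mathsf{fold}$ follow from Lemma 6.2.

For $C_j$, suppose the fields of $r_j$ hold with $\Delta_D$ in place of $H$. Every closed set $H$ contains $\Delta_D$, so by positivity the fields hold for $H$. Hence the conclusion's index lies in every closed $H$, and so in $\Delta_D$. ∎

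If Gen and Poly are on, every formula defines a set and Lemma 6.2 is immediate. The remaining systems have order 1. Let $T_0$ be $\mathrm{ACA}_0$ if Inf is off, and $\Pi^1_1\text{-CA}_0$ if it is on.

### 6.1 Least Fixed Points

Write $(Y)_z$ for $\{n:(z,n)\in Y\}$. Call $\varphi(\vec X,\vec y)$ *tame* if $T_0$ proves that
$$\{(z,\vec y):\varphi((\vec Y)_z,\vec y)\}$$
exists for all $\vec Y$. Arithmetical formulas are tame. Tameness is preserved by connectives, number quantifiers and $T_0$-equivalence.

Tameness is also preserved by substituting a tame formula $\chi(\vec X,\vec y,\nu)$ for a set variable of $\varphi$. To see this, collect the sets $\{\nu:\chi((\vec Y)_z,\vec y,\nu)\}$ into one family indexed by $(z,\vec y)$. Re-index $\vec Y$ in the same way, and apply the tameness of $\varphi$.

A formula is *$H$-tame* if it is built by connectives and number quantifiers from formulas $a\in H$ and tame formulas without $H$.

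**Lemma 6.3 (Fixed Points).** *Suppose the reading of each field of $D$ is $T_0$-equivalent to an $H$-tame formula, and to a tame one if the field has no hole.*

1. *$\Delta_D$ is tame.*
2. *If the readings are themselves $H$-tame, then for every formula $\psi$,*
$$\mathrm{Cl}_D(\psi,\vec X)\to\forall n\,(\Delta_D(\vec X,n)\to\psi(n))$$
*is provable in $\mathrm{ACA}$ when Inf is off, and in $\Pi^1_1\text{-CA}+\mathrm{BI}$ when Inf is on.*

*Proof.* Suppose Inf is on. Given $\vec Y$, replace each tame subformula by membership in the set it defines. Then $\mathrm{Cl}_D(H,(\vec Y)_z)$ becomes arithmetical and $\Delta_D((\vec Y)_z,\nu)$ becomes $\Pi^1_1$. This gives (1), and the consequence of (F3) gives (2).

Suppose Inf is off. Each rule then says that, for all $\vec x$ satisfying a tame condition, if finitely many given indices lie in $H$ then so does another. Let $\delta_D(\vec X,\nu)$ say that some finite sequence ends in $\nu$ and each of its entries follows by a rule from earlier entries.

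This formula is tame. The set it defines is closed, since sequences can be concatenated, so it contains $\Delta_D$. By induction along the sequence, it is contained in every closed class for which induction is available. Taking sets as the classes shows that $\Delta_D$ and $\delta_D$ are equivalent, which gives (1). Full induction gives (2). ∎

*Proof of Lemma 6.2 with Gen on and Poly off.* We argue by induction on declarations, and within that on types, that the reading of every type without $\forall$ is $H$-tame. The only case to check is $D\vec u$. Here $\Delta_D$ is tame by Lemma 6.3(1), and the $[u_i]$ are tame because arguments contain no holes.

Part (3) now follows from Lemma 6.3(2), and part (2) from full induction.

For part (1), use induction on $u$, which may contain $\forall$. A function type or polymorphic type defines either $\emptyset$ or $\mathbb N$. In $D\vec u\{\nu:p\}$ the arguments define sets and $\Delta_D$ is tame. The other cases are arithmetical. ∎

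### 6.2 Eliminating Type Quantifiers

Now suppose Gen is off, so that $T=T_0$. An *$\alpha$-variable* is a variable whose type has head $\alpha$. In $[t](\nu)$, we count $\nu$ as an $\alpha$-variable if $t$ has head $\alpha$.

**Lemma 6.4 (Order Invariance).** *Let $t$ be well formed, possibly with holes.*

1. *$T_0$ proves the following. Let $\pi:X\to X'$ be an increasing bijection, and let all $\alpha$-variables lie in $X$. Then $[t]$ holds with $X_\alpha=X$ if and only if it holds with $X_\alpha=X'$ and each $\alpha$-variable $x$ replaced by $\pi(x)$.*
2. *$[t]$ is $T_0$-equivalent to an $H$-tame formula, and to a tame one if $t$ has no hole.*

*Proof.* We prove both parts together, by induction on declarations and then on $t$. The rules of $D$ use only earlier declarations. So when we reach $D$, the lemma holds for its rules and fields, and $\Delta_D$ is tame by Lemma 6.3(1).

*Part (1).* Predicates use $\alpha$-variables only in comparisons, which $\pi$ preserves. The index of a hole contains no $\alpha$-variable. For the head $\alpha$, both $\nu\in X$ and $\pi(\nu)\in X'$ hold. The heads $\mathsf{Nat}$ and $\beta\neq\alpha$ are unaffected.

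Consider a smaller type $s$. If its head is $\alpha$, the hypothesis says that $\pi$ maps the old $[s]\subseteq X$ onto the new $[s]\subseteq X'$. Otherwise it says that $[s]$ is unchanged. In both cases quantification over $[s]$ is preserved. This handles function types and polymorphic types.

For a head $D\vec u$, part (2) shows that the old and new readings of $u_i$ are sets $S_i$ and $S_i'$. By the previous paragraph they are order isomorphic. Apply part (1) to the rules of $D$, one parameter at a time. This gives $\mathrm{Cl}_D(H,\vec S)\leftrightarrow\mathrm{Cl}_D(H,\vec S')$ for every $H$, so $\Delta_D$ is unchanged.

*Part (2).* The closure properties of tame formulas cover every case except $\forall\alpha.\,s$. Put
$$J_c=\{n: c=0\ \vee\ n+1<c\}.$$
These sets are $\mathbb N$ and its finite initial segments. Provably in $\mathrm{ACA}_0$, counting smaller elements maps any set isomorphically onto some $J_c$. No $\alpha$-variable is free in $|s|$, so part (1) gives
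$$\forall X_\alpha\,|s|\ \leftrightarrow\ \forall c\ |s|[J_c/X_\alpha].$$
By the hypothesis for $s$, the right side is equivalent to a formula of the required form. ∎

*Proof of Lemma 6.2 with Gen off.* By Lemma 6.4(2), both $[u]$ and $|M|$ define sets. Part (2) is then set induction, and part (3) is an instance of the definition of $\Delta_D$. ∎

## 7 Completeness

We write formulas with $\to$, $\bot$ and $\forall$. The atomic formulas are predicates $p$, memberships, and applications $P(a)$ of predicate constants.

Fix a type variable $\rho:\star$ and let ${\sim}t=t\to\rho$. A set variable $X$ of sort $i$ becomes a type variable $\alpha_X$ of kind $k_i$, where $k_1=B$ and $k_{i+1}=k_i\to B$. Each constant $P$ is assigned a head $b_P$ without term variables. Any set variables in $b_P$ are held fixed during deductions. Define:

$$
\begin{aligned}
\bot^*&=\rho & (a\in X)^*&={\sim}{\sim}\alpha_X\langle a\rangle & (\varphi\to\psi)^*&=\varphi^*\to\psi^*\\
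p^*&={\sim}{\sim}\{p\} & (X\in Y)^*&={\sim}{\sim}(\alpha_Y\,\alpha_X)\langle0\rangle & (\forall x\,\varphi)^*&=x{:}\mathsf{Nat}\to\varphi^*\\
&& P(a)^*&={\sim}{\sim}b_P\langle a\rangle & (\forall X\varphi)^*&=\forall\alpha_X{:}k_i.\ \varphi^*
\end{aligned}
$$

Call $\varphi$ *witnessed* if $\varphi^*$ has a term in the environment that declares $\rho$ and the free variables.

**Theorem 7.1 (Completeness).** *Let $\varphi$ be an arithmetical sentence or, if Gen is on, any sentence of second-order arithmetic. Then $\forall\rho{:}\star.\ \varphi^*$ is provable if and only if $T\vdash\varphi$.*

For "only if", apply Theorem 6.1 and take $X_\rho=\emptyset$. An induction on $\varphi$ shows that $|\varphi^*|$ is then equivalent to $\varphi$. For "if", we witness the axioms of each theory.

### 7.1 Logic and Arithmetic

**Lemma 7.2 (Logic).**

1. *(Stability) There is a term of type ${\sim}{\sim}\varphi^*\to\varphi^*$.*
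2. *(Equality) If $\Gamma\models a=a'$, then $\Gamma\vdash\varphi(a)^*\preceq\varphi(a')^*$.*
3. *Witnessed formulas are closed under classical deduction. They include the axioms of PA, with induction for all formulas.*

*Proof.* (1) Use induction on $\varphi$. For $\rho$, apply the argument to the identity. For a type ${\sim}t$, use $\lambda h.\lambda x.\,h(\lambda k.\,k\,x)$. For a function type, use
$$\lambda h.\lambda x.\ \mathit{st}\,(\lambda k.\,h(\lambda g.\,k\,(g\,x))),$$
where $\mathit{st}$ is the term for the codomain. The polymorphic case uses type abstraction and application in the same way.

(2) Use induction on $\varphi$. Number variables occur in $\varphi^*$ only in refinements outside arguments, where S-Base applies.

(3) The natural deduction rules for $\to$ and $\forall$ are the typing rules for abstraction and application. Set quantifiers are instantiated only by variables, since comprehension is an axiom. Double negation elimination is (1). Variables that occur only inside a deduction can be instantiated by $0$, by $\mathsf{Nat}$, or by a declaration with one parameter and no rules.

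Suppose the solver accepts $p_1\wedge\dots\wedge p_m\Rightarrow q$. Then $p_1\to\dots\to p_m\to q$ is witnessed by opening the double negations and returning $0$ at type $\{q\}$. The formula $\mathsf{false}\to\bot$ is witnessed using $\mathsf{absurd}$, and $(p\to\bot)\to(\neg p\to\bot)\to\bot$ using `if`. Together these make the connectives of predicates agree with those of formulas, and give the axioms for successor and for equality of terms.

Substitution of equals in formulas follows from (1) and (2). The defining equations follow from $\mathsf{def}$. The induction axiom for $\varphi$ is witnessed by $\mathsf{rec}_{\varphi^*}$. ∎

### 7.2 Comprehension and Inductive Definitions

**Lemma 7.3 (Comprehension).** *Suppose Gen is on. Then comprehension is witnessed for arithmetical formulas. If Poly is also on and the order is $n$, it is witnessed for all formulas and set sorts of $\mathrm Z_{n+1}$. Only non-recursive declarations are used.*

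*Proof.* Let $\varphi(x,\vec m)$ have number parameters $\vec m$, and let $\vec\alpha$ translate its set parameters. Declarations have no term parameters, so we pass each $m_i$ as a singleton type. Declare $D\,\rho\,\vec\gamma\,\vec\alpha$, with each $\gamma_i:B$, by the single rule
$$\vec y{:}\vec\gamma\to x{:}\mathsf{Nat}\to\varphi(x,\mathsf{prop}\,\vec y)^*\to\Box\langle x\rangle .$$
The rule contains $\forall$ only if $\varphi$ has a set quantifier. Let $b$ be $D$ applied to $\rho$, the types $\mathsf{Nat}\langle m_i\rangle$, and $\vec\alpha$.

The constructor, applied to $\vec m$, maps $\varphi(x,\vec m)^*$ to $b\langle x\rangle$, and hence to ${\sim}{\sim}b\langle x\rangle$.

Conversely, use $\mathsf{fold}$ with the family $\varphi(\cdot,\vec m)^*$ and the branch $\lambda\vec y.\lambda x.\lambda h.\,h$. The branch is well typed by Equality, because $y_i$ now has type $\mathsf{Nat}\langle m_i\rangle$. This maps $b\langle x\rangle$ to $\varphi(x,\vec m)^*$, and Stability extends the map to ${\sim}{\sim}b\langle x\rangle$.

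Write the comprehension axiom as
$$\forall X\big(\forall x(x\in X\to\varphi)\to\forall x(\varphi\to x\in X)\to\bot\big)\to\bot .$$
It is witnessed by instantiating its hypothesis at $\alpha_X:=b$ and supplying the two maps.

For a set of sets defined by $\varphi(Y,\vec m)$, add $\alpha_Y$ as a last parameter and use the rule
$$\vec y{:}\vec\gamma\to\varphi(Y,\mathsf{prop}\,\vec y)^*\to\Box\langle0\rangle .$$
Let $b$ omit the last argument. Then $b$ has the required higher kind, and the same two maps work for $(b\,\alpha_Y)\langle0\rangle$. ∎

**Lemma 7.4 (Inductive Definitions).** *Suppose Inf is on. Let $\Phi(H,n)$ be positive in $H$, with no set quantifiers and no other free number variables. It may use earlier constants and, if Gen is on, set parameters. For a suitable $b_P$ and every $\psi$, these formulas are witnessed:*
$$\forall n\,(\Phi(P,n)\to P(n)),\qquad \forall n\,(\Phi(\psi,n)\to\psi(n))\to\forall n\,(P(n)\to\psi(n)).$$

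*Proof.* Declare $D\,\rho\,\vec\alpha$ by the rule $n{:}\mathsf{Nat}\to\Phi^*\to\Box\langle n\rangle$, translating $a\in H$ as ${\sim}{\sim}\Box\langle a\rangle$. The holes are positive. Put $b_P=D\,\rho\,\vec\alpha$.

The constructor maps $\Phi(P,n)^*$ to $b_P\langle n\rangle$, which gives the first formula.

For the second, use $\mathsf{fold}$ with the family $\psi^*$. Its branch must have the type that translates $\forall n\,(\Phi(\psi',n)\to\psi(n))$, where $\psi'=(\psi\to\bot)\to\bot$. This formula follows classically from the hypothesis, so Lemma 7.2 supplies the branch. Stability extends the resulting map to ${\sim}{\sim}b_P\langle n\rangle$. ∎

*Proof of Theorem 7.1, "if".* We go through the rows of Table 1.

*Gen off.* Lemmas 7.2 and 7.4 witness PA, and $\mathrm{ID}_{<\omega}$ if Inf is on. Apply (F1).

*Gen alone.* Lemmas 7.2 and 7.3 witness ACA.

*Gen and Inf.* Apply Lemma 7.4 to $\Phi(H,n)=\forall m\,((m,n)\in R\to m\in H)$. Instantiating $\alpha_A:=b_P$ witnesses $\exists A\,\forall n\,(n\in A\leftrightarrow P(n))$. So for each $\psi$ we can witness that there is a least $\Phi$-closed set $A$, and that $A\subseteq\psi$ if $\psi$ is $\Phi$-closed. This statement does not mention $P$, so we may generalize over $R$.

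If $R$ is well founded then $A=\mathbb N$, which gives BI. Next let $R$ be the child relation on the disjoint union of a sequence of trees. The complement of an infinite path is closed, so $A$ avoids every such path. Every node outside $A$ has a child outside $A$. Hence a tree has an infinite path exactly when its root is outside $A$, and (F2) gives $\Pi^1_1$ comprehension.

*Gen and Poly.* Lemmas 7.2 and 7.3 witness $\mathrm Z_{n+1}$ except for extensionality, which we remove by relativization [Gandy 1956]. Call all numbers and all sets of numbers *extensional*. Let $X\approx Y$ mean that $X$ and $Y$ have the same extensional elements. Call a set of sets extensional if membership in it respects $\approx$ between extensional sets.

Restrict all quantifiers to extensional objects. By induction, every restricted formula respects $\approx$, so the set it defines is extensional. Thus the restricted axioms of $\mathrm Z_{n+1}$ are derivable. Sentences of second-order arithmetic are unchanged. ∎

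### 7.3 Plain Statements

It remains to remove the double negations and to reach the user's own datatypes. Write $\mathrm{Tot}_f$ for $x{:}\mathsf{Nat}\to\mathsf{Nat}\{\nu:f(x,\nu)=0\}$.

**Lemma 7.5 (Plain Statements).** *For each plain statement $t$ there is a symbol $f$ such that $\mathrm{ACA}_0\vdash|t|\leftrightarrow\forall x\exists y\,f(x,y)=0$, and $\mathrm{Tot}_f\to t$ is provable with all switches off.*

*Proof.* Add a constant $P_D$ with $b_{P_D}=D$ for each plain $D$. For a plain base type $s$, define $\forall x{\in}s.\,\varphi$ to be
$$\forall x\,(p(x)\to\varphi)\quad\text{or}\quad\forall x\,(P_D(x)\to p(x)\to\varphi),$$
according as $s$ is $\mathsf{Nat}\{\nu:p\}$ or $D\{\nu:p\}$. Turn each rule $r$ into a formula $r^\dagger(H)$ by reading base fields as these quantifiers and holes as $a\in H$. For $t=\vec x{:}\vec s\to s$, put
$$t^\dagger=\forall\vec x{\in}\vec s.\ \big((\forall y{\in}s.\,\bot)\to\bot\big).$$

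Let $\mathrm{PA}^\dagger$ be PA in this language, with the axioms $r_j^\dagger(P_D)$ and
$$r_1^\dagger(\psi)\to\dots\to r_l^\dagger(\psi)\to\forall n\,(P_D(n)\to\psi(n)).$$

By induction on declarations, the finite-sequence formula $\delta_D$ of Lemma 6.3 can be taken to be $\Sigma^0_1$. The argument of that lemma shows $\Delta_D\leftrightarrow\delta_D$ in $\mathrm{ACA}_0$, and $P_D\leftrightarrow\delta_D$ in $\mathrm{PA}^\dagger$. So $|t|$ and $t^\dagger$ are equivalent, in the respective theories, to the same $\Pi^0_2$ sentence $\sigma=\forall x\exists y\,f(x,y)=0$.

*Transfer.* We claim there are maps both ways between $x{:}s\to\varphi^*$ and $(\forall x{\in}s.\,\varphi)^*$.

From right to left, a given $x{:}s$ supplies the number $\mathsf{prop}\,x$ and its guards. From left to right, use Stability and open the double negations of the guards. This yields a value of type $s$ with index $x$. Apply the given function to it and use Equality.

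Applying the claim from the innermost binder outwards gives maps both ways between $r[\psi^*]$ and $r^\dagger(\psi)^*$. It also gives maps both ways between $(t^\dagger)^*$ and $\vec x{:}\vec s\to(s\to\rho)\to\rho$.

*The axioms of $\mathrm{PA}^\dagger$ are witnessed.* For the second scheme use $\mathsf{fold}$ with the family $\psi^*$, Transfer and Stability. For the first we need a term of type $r_j[{\sim}{\sim}D\langle\cdot\rangle]$. It opens the finitely many double negations and applies $C_j$.

*Conclusion.* A term $h:\mathrm{Tot}_f$ witnesses $\sigma$ by
$$\lambda x.\lambda k.\ \mathsf{let}\ y=h\,x\ \mathsf{in}\ k\,y\,(\lambda k'.\,k'\,0).$$
Since $\mathrm{PA}^\dagger\vdash\sigma\to t^\dagger$, we obtain $g:\forall\rho.\ \vec x{:}\vec s\to(s\to\rho)\to\rho$. Then $\lambda\vec x.\ g[s]\,\vec x\,(\lambda y.\,y)$ has type $t$. ∎

*Proof of Theorem 5.1.* Theorem 6.1 gives "only if". Suppose $T\vdash|t|$, and take $f$ from Lemma 7.5. Theorem 7.1 gives
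$$g:\forall\rho.\ x{:}\mathsf{Nat}\to(y{:}\mathsf{Nat}\to{\sim}{\sim}\{f(x,y)=0\}\to\rho)\to\rho .$$
Following Friedman [1978], instantiate $\rho$ with the goal. The term
$$\lambda x.\ g[\mathsf{Nat}\{\nu:f(x,\nu)=0\}]\ x\ (\lambda y.\lambda k.\ k\,(\lambda\_.\,y))$$
has type $\mathrm{Tot}_f$, and Lemma 7.5 turns it into a proof of $t$. ∎

## 8 Reflection

Predicates in $\lambda_{RF}$ may mention arbitrary programs, and LiquidHaskell reasons about programs by reflection and normalization [Vazou et al. 2018; Ferrarini et al. 2026]. The *reflective* version of a system extends it in four ways.

1. Refinements may use $\mathsf{prop}\,e$ for any term $e$ whose type, with refinements erased, is one on which the system allows $\mathsf{prop}$. The term may mention functions in scope.
2. T-App accepts any term as its argument and substitutes it into the result type.
3. A new rule T-Self strengthens $e:b\{\nu:p\}$ to $e:b\{\nu:p\wedge\mathsf{prop}\,\nu=\mathsf{prop}\,e\}$.
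4. The solver treats each $\mathsf{prop}\,e$ as a number variable, and identifies $\mathsf{prop}\,e$ with $\mathsf{prop}\,e'$ when $e\equiv e'$.

Here $e\equiv e'$ means that the terms are $\beta$-convertible after deleting types, type abstractions and type applications. A `let` counts as a redex and all other constructs are inert. This relation is decidable, since the terms are strongly normalizing.

The indices in T-Num, T-If and holes stay first-order, as do plain statements. Variables whose types contain holes remain unmentionable.

**Theorem 8.1 (Reflection).** *A plain statement $t$ is provable in a reflective system of order $n$ if and only if $\mathrm Z_{n+1}\vdash|t|$. For $n=1$ this holds under every setting of the switches.*

### 8.1 Comprehension without Data

For $n>1$ the lower bound follows from Theorem 5.1. So let $n=1$ and turn all switches off. By Lemma 7.5, it suffices to prove $\mathrm{Tot}_f$ when $\mathrm Z_2\vdash\forall x\exists y\,f(x,y)=0$.

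Fix a fresh variable $x_0{:}\mathsf{Nat}$. Write $q(a)$ for $f(x_0,a)=0$, and take $\rho$ to be the type $\mathsf{Nat}\{\nu:q(\nu)\}$.

We would like to replace $\mathsf{Box}$ by a Church-encoded pair of a number and a proof. The difficulty is that nothing relates the results of two different eliminations of such a pair. We avoid this by giving one elimination two types.

Translate a set variable $X$ to three variables
$$\alpha_X:\star,\qquad\beta_X:\star,\qquad g_X:\alpha_X\to\mathsf{Nat}\to\beta_X\to\mathsf{Nat}.$$
The translation of $\forall X$ binds all three, and membership becomes
$$(a\in X)^*={\sim}\Big(z{:}\alpha_X\to m{:}\mathsf{Nat}\langle a\rangle\to\big(v{:}\beta_X\to\{\mathsf{prop}(g_X\,z\,m\,v)\ne0\}\big)\to\rho\Big).$$
Lemma 7.2 holds as before, since this type is a negation and $a$ occurs outside the reflected term. Surplus set variables are instantiated by $\mathsf{Nat}$, $\mathsf{Nat}$ and a constant function.

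**Lemma 8.2 (Reflective Comprehension).** *Under this translation, comprehension is witnessed for every formula $\varphi(n)$ of second-order arithmetic.*

*Proof.* Abbreviate
$$K_{m,v}=\lambda n.\lambda h.\ \mathsf{if}\ n=m\ \mathsf{then}\ (\mathsf{let}\ y=v\,n\,h\ \mathsf{in}\ y+1)\ \mathsf{else}\ 0,$$
and instantiate
$$
\begin{aligned}
\alpha_X&:=\forall\gamma{:}\star.\ (n{:}\mathsf{Nat}\to\varphi(n)^*\to\gamma)\to\gamma,\\
\beta_X&:=n{:}\mathsf{Nat}\to\varphi(n)^*\to\mathsf{Nat},\\
g_X&:=\lambda z.\lambda m.\lambda v.\ z[\mathsf{Nat}]\,K_{m,v}.
\end{aligned}
$$

*From $\varphi(x)$ to $x\in X$.* Given $h:\varphi(x)^*$, take $z=\Lambda\gamma.\lambda k.\,k\,x\,h$ and $m=x$. For any $v:\beta_X$,
$$K_{x,v}:\ n{:}\mathsf{Nat}\to\varphi(n)^*\to\mathsf{Nat}\{\nu:n=x\Rightarrow\nu\ne0\}.$$
Binding $K_{x,v}\,x\,h$ with T-Self tells the solver that its index is nonzero. This term is convertible with $g_X\,z\,x\,v$, as required.

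*From $x\in X$ to $\varphi(x)$.* By Stability we may assume $c:\varphi(x)^*\to\rho$ and aim for $\rho$. Opening the membership gives $z:\alpha_X$, $m:\mathsf{Nat}\langle x\rangle$, and
$$\mathit{ok}:\ v{:}\beta_X\to\{\mathsf{prop}(g_X\,z\,m\,v)\neq0\}.$$

Bind $v=\lambda n.\lambda h.\ \mathsf{if}\ n=m\ \mathsf{then}\ c\,h\ \mathsf{else}\ 0$. By Equality it has type
$$n{:}\mathsf{Nat}\to\varphi(n)^*\to\mathsf{Nat}\{\nu:n=m\Rightarrow q(\nu)\},$$
which is a subtype of $\beta_X$. With this more precise type for $v$,
$$K_{m,v}:\ n{:}\mathsf{Nat}\to\varphi(n)^*\to Q,\qquad\text{where } Q=\mathsf{Nat}\{\nu:\nu\neq0\Rightarrow q(\nu\mathbin{\dot-}1)\}.$$

Bind $r=z[Q]\,K_{m,v}$ with T-Self. Conversion ignores types, so $z[Q]\,K_{m,v}\equiv g_X\,z\,m\,v$. Hence binding $\mathit{ok}\,v$ gives $r\neq0$, and $r\mathbin{\dot-}1$ has type $\rho$. ∎

So every theorem of $\mathrm Z_2$ is witnessed. Apply the witness of $\forall x\exists y\,f(x,y)=0$ to $x_0$ and to $\lambda y.\lambda k.\,k(\lambda\_.\,y)$, then abstract over $x_0$. This proves $\mathrm{Tot}_f$.

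### 8.2 The Upper Bound

Readings forget programs, so they do not validate reflection. We use a realizability model in the style of Girard [1972]. Fix a derivation of $e:t$ with $t$ plain. The inductions on types and derivations below are external, and each step is a proof in $\mathrm Z_{n+1}$.

**Realizers.** A realizer is a closed untyped $\lambda$-term modulo $\beta$. We use Church numerals $\bar n$ and pairs. The Church–Rosser theorem and the $\lambda$-definability of each $f$ are provable in PA.

A realizer of the form $(\bar n,v')$ is *indexed*, and its index $\mathrm{idx}$ is $n$. Other realizers have index 0. Let $N(n)=(\bar n,\bar0)$.

**Erasure.** The erasure $e^\circ$ deletes types and reads `let` as a redex. An index $a$ erases to $(\hat a,\bar0)$, where $\hat a$ computes $\mathsf{prop}$ by first projection and each $f$ by its $\lambda$-definition. A conditional computes its test in the same way.

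The constant $\mathsf{def}$ returns $N(0)$, $\mathsf{absurd}$ is the identity, and $\mathsf{rec}$ is primitive recursion on the realizers $N(n)$. If $r_j$ concludes with $\Box\langle a\rangle$, then $C_j^\circ=\lambda\vec x.\,(\hat a,(\bar j,\vec x))$.

Finally $\mathsf{fold}^\circ\,\vec h\,n=F$, where $F$ is defined by a fixed-point combinator from the declared fields $s_i$:
$$
\begin{aligned}
F(C_j^\circ\,\vec v)&=h_j\,(\mathrm{map}_{s_1}v_1)\cdots(\mathrm{map}_{s_m}v_m),\\
\mathrm{map}_s\,v&=v\quad\text{if }s\text{ has no hole, and otherwise}\\
\mathrm{map}_{\Box\langle a\rangle}&=F,\qquad \mathrm{map}_{\forall\alpha.s}=\mathrm{map}_s,\\
\mathrm{map}_{y:s\to s'}\,v&=\lambda y.\ \mathrm{map}_{s'}(v\,(\mathrm{map}_s\,y)).
\end{aligned}
$$

**Denotations.** The kind $\star$ ranges over sets of realizers, $B$ over sets of indexed realizers, and higher kinds over functions. Term variables denote realizers, and $\mathsf{prop}\,e$ denotes $\mathrm{idx}(e^\circ)$. Application of heads is function application, and

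$$
\begin{aligned}
[\![\mathsf{Nat}]\!]&=\{N(n):n\in\mathbb N\}, &
[\![b\{\nu:p\}]\!]&=\{v\in[\![b]\!]:p\text{ holds at }\nu=v\},\\
[\![\forall\alpha{:}k.\,t]\!]&=\textstyle\bigcap_X[\![t]\!]_{\alpha=X}, &
[\![x{:}s\to t]\!]&=\{v:\forall v'\in[\![s]\!].\ v\,v'\in[\![t]\!]_{x=v'}\}.
\end{aligned}
$$

A hole $\Box\langle a\rangle$ denotes $\{v\in H:\mathrm{idx}\,v=a\}$. Call a set $H$ of indexed realizers *closed* if $C_j^\circ\in[\![r_j]\!]$ for all $j$. Then $[\![D]\!](\vec X)$ is the intersection of the closed sets, and is itself closed by positivity.

Each denotation is given by a formula of $\mathrm Z_{n+1}$, so it exists by comprehension. Denotations commute with substitution, by induction on types.

**Lemma 8.3 (Realizability).** *$\mathrm Z_{n+1}$ proves the following for all assignments that respect $\Gamma$. If $\Gamma\vdash s\preceq t$ then $[\![s]\!]\subseteq[\![t]\!]$. If $\Gamma\vdash e:t$ then $e^\circ\in[\![t]\!]$.*

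*Proof.* Use induction on derivations. The solver is valid because $e\equiv e'$ implies that $e^\circ$ and $e'^\circ$ are convertible. Variables of base kind denote indexed realizers, so a first-order index erases to $N$ of its value. This handles T-Num and T-If. The other rules, including T-Self, follow from the definitions and substitution.

The constants $\mathsf{def}$ and $\mathsf{absurd}$ are immediate. The case of $\mathsf{rec}$ is induction on $n$, and that of $C_j$ is closure.

For $\mathsf{fold}$, take branches $\vec h$ in the denotations of their types and put
$$H_0=\{v\text{ indexed}:F\,v\in[\![M]\!]_{n=N(\mathrm{idx}\,v)}\}.$$
Interpret holes by $H_0$. We claim that $\mathrm{map}_s$ sends $[\![s]\!]$ into $[\![s[M]]\!]$ when the holes of $s$ are positive, and in the opposite direction when they are negative.

The claim is proved by induction on $s$. For a hole it is the definition of $H_0$. For $\forall$ it holds at each instance. For $y{:}s\to s'$ it follows from the two hypotheses, because either $s$ has no hole and $y$ is passed unchanged, or $y$ is not mentioned in $s'$.

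Applying the claim to the fields shows that $H_0$ is closed. So $H_0$ contains $[\![D\vec u]\!]$, which is what the type of $\mathsf{fold}$ requires. ∎

*Proof of Theorem 8.1.* Only the upper bound remains. For plain $D$, we show by induction on declarations that the indices of the elements of $[\![D]\!]$ are exactly $\Delta_D$. These indices satisfy $\mathrm{Cl}_D$, because we can choose realizers for the finitely many fields of a rule. Conversely, the indexed realizers with index in $\Delta_D$ form a closed set.

Now take numbers satisfying the hypotheses of $|t|$. Choose realizers with those indices and apply $e^\circ$. By Lemma 8.3, the index of the result satisfies the conclusion. ∎

**Further Rules.** The upper bound survives the addition of any rule that $\mathrm Z_{n+1}$ proves valid in this model. For example, one may add the existential types of $\lambda_{RF}$, without holes inside them, and let $\exists x{:}s.\,t$ denote $\bigcup_{v\in[\![s]\!]}[\![t]\!]_{x=v}$. The rules S-Witn and S-Bind are then the introduction and elimination rules for a union.

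## 9 Mechanization

We can now locate the limit met by Borkowski et al. For a call-by-value calculus $L$, let $\mathrm{Term}_L$ be the plain statement
$$d{:}\mathsf{Nat}\to\mathsf{Nat}\{\nu:\mathit{ev}_L(d,\nu)=0\}.$$
The predicate says that if $d$ codes a typing derivation of a closed term, then $\nu$ codes its evaluation to a value. We consider Gödel's System T and $\lambda_F$, the version of System F that underlies $\lambda_{RF}$.

**Corollary 9.1.**

1. *$\mathrm{Term}_{\mathrm T}$ is unprovable with first-order predicates when Gen and Inf are off. It is provable when either is on. With Gen, non-recursive declarations suffice.*
2. *$\mathrm{Term}_{\lambda_F}$ is unprovable in every system of order 1, with or without reflection. It is provable in every system of order 2.*

*Proof.* Tait's [1967] computability predicates for the types in a given derivation exist by arithmetical comprehension and $\Sigma^1_1$ induction. Both ACA and $\Pi^1_1\text{-CA}_0$ have these, so both prove termination for System T. Girard's predicates are relations between terms and assignments of sets. They exist in $\mathrm Z_3$ by induction on types, so $\mathrm Z_3$ proves termination for $\lambda_F$. Theorem 5.1 and Lemma 7.3 give the positive claims.

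For the negative claims, recall that every function provably recursive in PA is definable in System T [Gödel 1958]. Likewise, every function provably recursive in $\mathrm Z_2$ is definable in System F [Girard 1972].

Enumerate the closed $\lambda_F$ terms $e_0,e_1,\dots$ from Church numerals to $\mathsf{Bool}$. Let $h(i)=0$ if $e_i\,\bar\imath$ evaluates to $\mathsf{true}$, and $h(i)=1$ if it evaluates to another value. If $\mathrm Z_2$ proved termination, some term $e_h$ would define $h$. The term
$$\lambda x.\ e_h\,x\,[\mathsf{Bool}]\,(\lambda\_.\,\mathsf{true})\,\mathsf{false}$$
is some $e_k$. By confluence, $e_k\,\bar k$ evaluates to $\mathsf{true}$ exactly when $h(k)=1$, a contradiction. The same diagonal argument applies to PA and System T. Now apply Theorems 5.1 and 8.1. ∎

So a negative occurrence is not in itself an obstacle to mechanization. Tait's predicate has one, and Gen constructs it without any recursive declaration. Impredicativity of the object language is an obstacle. No system of order 1 proves a plain total-correctness theorem that implies, in $\mathrm Z_2$, the termination of $\lambda_F$.

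## 10 Related Work

**Refinement Types as a Logic.** Our calculus takes its kinds, strengthening substitution and data propositions from Borkowski et al. [2022]. The closest earlier lower bound is due to Vazou et al. [2018], who embed first-order natural deduction into refinement types. Lemma 7.2 is a double-negation form of that embedding. Our results add set existence axioms, their dependence on language features, and matching upper bounds. Ferrarini and Vazou [2025] study how to approximate large elimination, and PLEX [Ferrarini et al. 2026] implements $\beta$-reasoning of the kind idealized in § 8.

**Models and Translations.** CIRT [Ferrarini et al. 2027] proves consistency for a richer calculus, with indexed type variables and positive and stratified datatypes, by a PER model. Bovel et al. [2026] develop first-class refinement types for Scala. Lava [Rothgang et al. 2026] translates monomorphic LiquidHaskell into Rocq. These works address soundness rather than exact strength. The model in § 8.2 is of a standard kind, and we use it to bound the metatheory that soundness needs.

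**Other Notions of Completeness.** Unno et al. [2013] prove completeness for the safety of simply typed programs, relative to the underlying arithmetic. Murali et al. [2026] characterize the first-order reasoning performed by unfolding definitions and calling a solver. We fix a decidable solver and ask what all well-typed proofs together can establish.

**Borrowed Techniques.** Reading types by their inhabitation follows proof-irrelevant models such as that of Smith [1988]. Representing a family by the fibers of a map is standard in categorical logic [Seely 1984]. Singleton types have been used to simulate dependency by Monnier and Haguenauer [2010]. The $\exists z\forall v$ shape of membership in § 8.1 is suggested by the functional interpretations of Gödel and Girard. Church encodings lack induction in second-order dependent type theory [Geuvers 2001], and Stump [2018] recovers it in a theory that, like ours, compares terms after erasing types.

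## 11 Conclusions & Future Work

We determined which plain statements a family of core refinement calculi can prove. With first-order predicates, small choices about data propositions move the strength from Peano arithmetic to second-order arithmetic. With reflection, subtyping and polymorphism already reach second-order arithmetic, and among the features studied only higher kinds go further. These are results about calculi rather than the LiquidHaskell implementation, and the proofs have not been machine checked.

**1. Finer Calibration.** We have not treated stratified or nested datatypes. Nor have we treated reflection under predicative polymorphism, where Lemma 8.2 is unavailable.

**2. Usable Encodings.** Our translations show that proofs exist, but they introduce double negations and auxiliary declarations. A library that hid these would let users write arguments by logical relations without extending the checker's logic with quantifiers.
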